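\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Cost}{\mathcal C}
\newcommand{\OG}{\mathrm O(n)}
\newcommand{\SL}{\mathrm{SL}^{\pm}(n,\R)}
\newcommand{\Cat}{\mathsf G}
\newcommand{\VP}{B_{\mathrm{VP}}}
\DeclareMathOperator{\artanh}{artanh}

\title{The Jittered Spike Process: An Asymptotically Sharp Trade-off between Sparsity and Statistical Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized spike process places one spike of Gaussian amplitude at a random one of $n$ grid points. Saito proved that its best sparsifying basis is the standard basis. He conjectured that this basis is also the least statistically dependent one, i.e., that it minimizes the sum of the marginal entropies. We show that such an agreement cannot be extended to spikes slightly off the grid.

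We displace the spike by a uniform random amount of at most $\eta/2$ samples, using band-limited interpolation, and ask how far a basis can lower the entropy cost below that of the standard basis. As $n\to\infty$, uniformly in $0<\eta\le1$, we prove that: 1) the best gain among volume-preserving transformations is $n^2/2+O(n\log n)$ nats; 2) for fixed $0<p\le 1$, the best gain compatible with a given exponential growth rate of the expected $\ell^p$ cost is described to leading order by an explicit curve, and an asymptotically optimal gain forces a cost of at least $(2/\sqrt e)^{(1-o(1))pn}$; 3) an orthonormal basis gains at most $(\Cat-1/2+o(1))n^2$, where $\Cat$ is Catalan's constant. If moreover $\log(1/\eta)=o(n)$, an explicit orthonormal basis gains $(\log2-1/2-o(1))n^2$, and the standard basis is within $o(n^2)$ of the \emph{worst} orthonormal basis. The main tool is an asymptotically sharp bound for the coefficients of a polynomial in terms of its Mahler measure and its maximum modulus.
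\end{abstract}

\section{Introduction}
This paper takes up a comparison begun by B\'enichou and Saito \cite{BS} and by Saito \cite{Saito} between two ways of adapting a basis to a stochastic process. The \emph{best sparsifying basis} (BSB) minimizes the expected $\ell^p$ cost of the coefficients. The \emph{least statistically-dependent basis} (LSDB) minimizes the sum of their entropies. For the generalized spike process, Saito showed that the BSB is the standard basis, among both orthonormal and volume-preserving transformations. He conjectured the same for the LSDB among orthonormal bases, and stated that he expected it in the larger class too.

Here we let the spike fall between the sampling points. The resulting \emph{jittered spike process} has a parameter $\eta\in(0,1]$. It tends to Saito's process as $\eta\downarrow0$, and for $\eta=1$ the location of the spike is uniformly distributed. All its marginal entropies are finite, which is not so for $\eta=0$.

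Interest in the two criteria comes from experiments in which both produced similar bases for natural images \cite{OF,Bell}. Spike processes are the simplest models of that agreement, so it matters whether the agreement is stable. We find that it is not. When $\eta$ is small enough in terms of $n$ and $p$, the standard basis stays nearly optimal for sparsity, and among orthonormal bases for kurtosis. Yet for \emph{every} $\eta>0$ it misses the best volume-preserving entropy cost by $n^2/2+O(n\log n)$ (Theorem~\ref{thm:SL}).

Our main result, Theorem~\ref{thm:tradeoff}, determines how much sparsity must be given up to recover this loss. It is a lower bound with a matching construction, both governed by
\begin{equation}\label{eq:Lambda}
\Lambda(\theta)=\int_0^\infty\frac{\sinh\theta y}{\cosh^3y}\,dy,\qquad 0\le\theta\le1 .
\end{equation}
To leading order, bases whose $\ell^p$ cost is subexponential in $n$ can gain $\Lambda'(0)n^2\approx0.416\,n^2$ and no more. The full gain $\Lambda(1)n^2=n^2/2$ requires an exponentially large cost. Among orthonormal bases we obtain the order of the best gain when $\log(1/\eta)=o(n)$, but not its constant (Theorem~\ref{thm:O}). We make no claim about Saito's conjecture at $\eta=0$ itself.

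Section~\ref{sec:not} fixes notation and Section~\ref{sec:costs} defines the costs. Section~\ref{sec:review} reviews earlier work. Section~\ref{sec:main} contains our results, which are discussed in Section~\ref{sec:disc}. The polynomial inequality is proved in the appendix.

\section{Notation and Terminology}\label{sec:not}
Throughout, $n\ge2$ and $d=n-1$. Coordinates are numbered $0,\dots,d$, and $e_j$ is the $j$th standard basis vector. A basis is a matrix $B$ in the orthogonal group $\OG$ or in the group $\SL$ of real matrices of determinant $\pm1$. The coordinates of $X$ in this basis are $Y=B^{-1}X$. Logarithms are natural. Constants in $O(\cdot)$ are absolute, and those in $O_p(\cdot)$ depend only on $p$. No implied constant depends on $\eta$.

Let $\T$ be the unit circle. For a nonzero polynomial $P(z)=\sum_ka_kz^k=a\prod_l(z-\zeta_l)$, put
\[
\|P\|_\infty=\max_{\T}|P|,\qquad \|P\|_2^2=\sum_k|a_k|^2,\qquad M(P)=|a|\prod_l\max(1,|\zeta_l|).
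\]
The \emph{Mahler measure} $M(P)$ is the geometric mean of $|P|$ on $\T$, so $M(P)\le\|P\|_\infty$. If $\deg P\le d$, Mahler's inequality \cite{Mahler} states that
\begin{equation}\label{eq:mahler}
|a_k|\le\binom dkM(P).
\end{equation}
A \emph{grid polynomial} is a polynomial of degree exactly $d$ all of whose zeros are $n$th roots of unity. Repeated zeros are allowed.

\section{Measures of Sparsity and Statistical Dependence}\label{sec:costs}
\subsection{Sparsity}
For $0<p\le1$, the sparsity cost of \cite{Saito} is
\[
\Cost_p(B)=E\|B^{-1}X\|_p^p=\sum_jE|Y_j|^p .
\]
We also use $\Cost_{\log}(B)=\sum_jE\log|Y_j|$. For our process this is the limit of $(\Cost_p(B)-n)/p$ as $p\downarrow0$.

\subsection{Statistical Dependence}
With $H$ denoting differential entropy, the LSDB minimizes
\[
\Cost_H(B)=\sum_jH(Y_j).
\]
If $H(X)$ is finite and $B\in\SL$, this cost is the mutual information of the coordinates plus the constant $H(X)$. We measure it against the standard basis through the \emph{gain}
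\[
\Delta(B)=\Cost_H(I_n)-\Cost_H(B).
\]
Our statements cover all nearly optimal bases, so we do not need the optimum to be attained. Saito's substitute for the LSDB, the \emph{kurtosis-maximizing basis} (KMB), minimizes
$\Cost_\kappa(B)=-\sum_j\bigl(EY_j^4-3(EY_j^2)^2\bigr)$ for centered $X$.

\section{Review of Previous Results}\label{sec:review}
\subsection{Spike Processes}
Let $J$ be uniform on $\{0,\dots,d\}$ and let $A$ be an independent standard normal variable. The simple spike process is $e_J$ and the generalized one is $Ae_J$. For the former, B\'enichou and Saito \cite{BS} found LSDBs with completely dense coefficients. These tie with LSDBs for which $\Cost_p<2$, so they force no substantial loss of sparsity. For the latter, the following is known.

\begin{thm}[Saito \cite{Saito}]
For $X=Ae_J$, the standard basis is the BSB among $\OG$ and among $\SL$, and it is the KMB among $\OG$. There is no KMB among $\SL$.
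\end{thm}

For this process, any zero entry of $B^{-1}$ puts an atom in a marginal distribution and makes $\Cost_H(B)=-\infty$. Comparing such bases by $\Cost_H$ therefore requires a regularization. Jitter is one natural choice.

The marginals are mixtures of centered Gaussians. Entropy inequalities for weighted sums of \emph{independent} Gaussian mixtures were proved in \cite{ENT,EG}. For identically distributed summands they make the coordinate directions the entropy minimizers, in contrast with our process.

\subsection{Extremal Polynomials}
Akhtari and Vaaler \cite{AV} refined \eqref{eq:mahler} in terms of the number of monomials. Other relations between coefficients, norms and Mahler measure are given in \cite{BMV}. We need the best exponential constant when $M(P)$ in \eqref{eq:mahler} is replaced by $M(P)^\theta\|P\|_\infty^{1-\theta}$, and we do not know an earlier determination of it.

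The extremal zero distribution turns out to be a point mass together with a density on an arc. This distribution is not new. It arises for polynomials with a prescribed multiple zero \cite{LSV} and in the Erd\H os--Tur\'an problem \cite{AM,SW}. The potential theory we use is classical \cite{ST}.

\section{The Jittered Spike Process}\label{sec:main}
Put $t_j=2\pi j/n$ and
\[
D(t)=\frac1n\sum_{k=0}^de^{i(k-d/2)t}=\frac{\sin(nt/2)}{n\sin(t/2)} .
\]
Let $U$ be uniform on $[-1,1]$ and independent of $(A,J)$. For $0<\eta\le1$, the \emph{jittered spike process} is
\begin{equation}
X=A\,\bigl(D(T-t_j)\bigr)_{j=0}^d,\qquad T=t_J+\frac{\pi\eta}{n}\,U .
\end{equation}
Since $D(t_l-t_j)=\delta_{lj}$, the value $\eta=0$ would give $Ae_J$. From now on all costs refer to this $X$, and $\eta\in(0,1]$ may depend on $n$.

\subsection{Polynomial Representation and Covariance}
For $w\in\mathbb C^n$, define $f_w$ and $P_w(z)=\sum_{k=0}^da_kz^k$ by
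\[
f_w(t)=\sum_jw_jD(t-t_j)=e^{-idt/2}P_w(e^{it}),\qquad
a_k=\frac1n\sum_jw_je^{-i(k-d/2)t_j}.
\]
Then $w_j=f_w(t_j)$ and $w^TX=Af_w(T)$. The map $w\mapsto\sqrt n\,(a_k)_k$ is unitary, so $\|P_w\|_\infty\le\|w\|_2$. We have
\[
e^{-it/2}(e^{it}-e^{is})=2ie^{is/2}\sin\frac{t-s}2 .
\]
Hence every polynomial of degree $d$ with all zeros on $\T$ equals $P_w$ for a \emph{real} $w$, up to a constant factor of modulus one.

Given $B\in\SL$, let $P_j(z)=\sum_ka_{jk}z^k$ be the polynomial of the $j$th row of $B^{-1}$. Then
\begin{equation}\label{eq:det}
|\det(a_{jk})|=n^{-n/2}.
\end{equation}
We call $B$ a \emph{grid basis} if all $P_j$ are grid polynomials, and we put
\[
L(B)=-\sum_j\log M(P_j),\qquad N(B)=\max_j\log\|P_j\|_\infty .
\]
The standard basis is a grid basis with $L(I_n)=n\log n$. Every $B\in\OG$ has $N(B)\le0$, and hence $L(B)\ge0$.

The real linear map $R_sw=(f_w(t_j+s))_j$ multiplies $a_k$ by $e^{i(k-d/2)s}$. It is therefore orthogonal, and $\|R_s-I_n\|\le n|s|/2$. Since
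\begin{equation}\label{eq:R}
X=A\,R_s^Te_J\qquad\text{with }s=\pi\eta U/n,
\end{equation}
we obtain the following.

\begin{prop}\label{prop:cov}
The covariance of $X$ is $I_n/n$. Moreover, $\|X\|_2=|A|$ and $\|X-Ae_J\|_2\le\frac\pi2\eta|A|$.
\end{prop}

\subsection{Marginal Entropies and Moments under $\SL$}
We first express the costs through $L$ and $N$, which do not depend on $\eta$.

\begin{lem}\label{lem:costs}
Let $B\in\SL$ and $0<p\le1$.
\begin{itemize}
\item[(a)] $\Cost_{\log}(I_n)-\Cost_{\log}(B)=L(B)-n\log n-\varepsilon(B)$, where $0\le\varepsilon(B)\le n\log(e/\eta)$, and $\varepsilon(B)=0$ for grid bases.
\item[(b)] $\Cost_H(B)=\Cost_{\log}(B)+O(n\log n)$.
\item[(c)] $\frac1p\log\Cost_p(B)=N(B)+O_p(\log n)$.
\end{itemize}
In particular,
\begin{equation}\label{eq:gain}
\Delta(B)=L(B)-\varepsilon(B)+O(n\log n).
\end{equation}
\end{lem}

\begin{proof}
(a) Since $\prod_j|e^{i(t_j+s)}-\zeta|=|e^{ins}-\zeta^n|$, averaging over $J$ gives
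\[
E\log|e^{iT}-\zeta|=\log^+|\zeta|+\frac{\psi(\zeta^n)}n,\qquad
\psi(z)=E\log|e^{i\pi\eta U}-z|-\log^+|z| .
\]
The function $\psi$ is continuous on the Riemann sphere and harmonic off $\T$, and $\psi(0)=0$. On $\T$ it is an average of $\log|2\sin(t/2)|$ over an arc of length $2\pi\eta$. This average is least when the arc is centered at $t=0$. By the maximum principle, $\psi(1)\le\psi\le\log2$ everywhere. Also,
\[
0\ge\psi(1)\ge E\log(2\eta|U|)=\log(2\eta/e).
\]
Summing over the at most $d$ zeros of $P_j$, we get
\[
\frac dn\,\psi(1)\le E\log|P_j(e^{iT})|-\log M(P_j)\le\frac dn\log2 .
\]
Equality holds on the left for grid polynomials. Now use $|Y_j|=|A||P_j(e^{iT})|$, sum over $j$, and compare with the grid basis $I_n$.

(b) Put $S=\log|Y_j|$. Since $Y_j$ is symmetric, a change of variable gives $H(Y_j)=\log2+ES+H(S)$. So it suffices to show that $H(S)=O(\log n)$. Conditioning gives
\[
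H(\log|A|)=H(S\mid T)\le H(S)\le H(S\mid J)+\log n .
\]
Given $J$, the variable $T$ is uniform on an interval of length $\ell\le\pi$. Let $\zeta$ be a zero of $P_j$, and let $\delta$ be the minimum of $|e^{it}-\zeta|$ on this interval, attained at $t^*$. On the interval we have $\delta\le|e^{it}-\zeta|\le\delta+\ell$ and
\[
2|e^{it}-\zeta|\ge|e^{it}-e^{it^*}|\ge\tfrac2\pi|t-t^*| .
\]
Thus $(1+\pi)|e^{it}-\zeta|\ge\delta+|t-t^*|$, and
\[
0\le\log\frac{\delta+\ell}{|e^{it}-\zeta|}\le\log\frac{(1+\pi)\ell}{|t-t^*|}.
\]
The right side has mean at most $\log(2e(1+\pi))$. Summing over the zeros, we see that given $J$, the mean absolute deviation of $S$ from some constant is $O(n)$. A variable with mean absolute deviation $b$ has entropy at most $\log(2eb)$. Hence $H(S\mid J)\le\log n+O(1)$.

(c) By \eqref{eq:R}, for real $w$,
\begin{equation}\label{eq:mom}
\|P_w\|_\infty^p\ge E|f_w(T)|^p=\frac1nE\|R_sw\|_p^p\ge\frac1n\|w\|_2^p\ge\frac1n\|P_w\|_\infty^p .
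\end{equation}
Multiply by $E|A|^p$ and sum over the rows of $B^{-1}$.
\end{proof}

The next lemma is the main technical step. Its proof is in Appendix~\ref{app}.

\begin{lem}\label{lem:coef}
For each $0<\theta<1$ there is a continuous nonincreasing function $\lambda:[0,1]\to[0,\log2]$ with $\int_0^1\lambda=\Lambda(\theta)$ and the following properties.
\begin{itemize}
\item[(a)] For every $m\ge1$ and every nonzero $P(z)=\sum_{k=0}^ma_kz^k$,
\[
|a_k|\le e^{m\lambda(|1-2k/m|)}\,M(P)^\theta\,\|P\|_\infty^{1-\theta},\qquad 0\le k\le m .
\]
\item[(b)] Let $\beta_n(k)$ be the maximum of $\log\bigl(|a_k|M(P)^{-\theta}\|P\|_\infty^{\theta-1}\bigr)$ over grid polynomials. If $n\to\infty$ and $|1-2k/d|\to s\in(0,1)$, then $\beta_n(k)/d\to\lambda(s)$. Moreover,
\[
\sum_{k=0}^d\beta_n(k)\ge(\Lambda(\theta)-o(1))n^2 .
\]
\end{itemize}
\end{lem}

We now pass from single polynomials to bases.

\begin{lem}\label{lem:bases}
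For all $B\in\SL$ and $0\le\theta\le1$,
\begin{equation}\label{eq:LN}
\theta L(B)-(1-\theta)nN(B)\le\Lambda(\theta)n^2+O(n\log n).
\end{equation}
For each fixed $0<\theta<1$ there are grid bases $B_n\in\SL$ for which the left side is $(\Lambda(\theta)+o(1))n^2$.
\end{lem}

\begin{proof}
By \eqref{eq:det} and $n!\le n^n$, some permutation $\tau$ satisfies
\begin{equation}\label{eq:perm}
\sum_j\log|a_{j\tau(j)}|\ge-\tfrac32n\log n .
\end{equation}
For $0<\theta<1$, Lemma~\ref{lem:coef}(a) bounds this sum above by
\[
d\sum_{k=0}^d\lambda(|1-2k/d|)-\theta L(B)+(1-\theta)nN(B).
\]
Since $\lambda$ is monotone with values in $[0,\log2]$, the sum over $k$ is $d\Lambda(\theta)+O(1)$. This proves \eqref{eq:LN} with a constant independent of $\theta$. The cases $\theta=0,1$ follow by continuity.

For the construction, let $Q_j(z)=\sum_kq_{jk}z^k$ be a grid polynomial attaining $\beta_n(j)$, normalized by $\|Q_j\|_\infty=1$. Let $\zeta_0,\dots,\zeta_d$ be independent uniform $n$th roots of unity. The monomials $\prod_j\zeta_j^{\tau(j)}$, indexed by permutations $\tau$, are orthonormal. Hence
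\[
E\bigl|\det(q_{jk}\zeta_j^k)\bigr|^2=\sum_\tau\prod_j|q_{j\tau(j)}|^2\ge\prod_j|q_{jj}|^2>0 .
\]
Fix $\zeta_j$ for which the determinant has modulus at least $\prod_j|q_{jj}|$. Choose $b>0$ so that the polynomials $bQ_j(\zeta_jz)$ satisfy \eqref{eq:det}. Then $n\log b\le-\sum_j\log|q_{jj}|$. Up to unimodular factors, these are the polynomials of a real grid basis $B_n\in\SL$. It has $N(B_n)=\log b$, and
\[
\theta L(B_n)-(1-\theta)nN(B_n)=-n\log b-\theta\sum_j\log M(Q_j)\ge\sum_j\beta_n(j).
\]
Lemma~\ref{lem:coef}(b) completes the proof.
\end{proof}

We will need three values of $\Lambda$ and its derivative:
\begin{equation}
\Lambda(1)=\tfrac12,\qquad\Lambda'(1)=\log2,\qquad\Lambda'(0)=\Cat-\tfrac12 .
\end{equation}
Here $\Cat=\frac12\int_0^\infty y\operatorname{sech}y\,dy=0.9159\ldots$ is Catalan's constant. The first two integrals are elementary. The third follows from $2\operatorname{sech}^3=\operatorname{sech}-\operatorname{sech}''$.

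\subsection{The BSB and the KMB}
Saito's conclusions on sparsity and kurtosis are stable under small jitter.

\begin{prop}\label{prop:stable}
For $0<p\le1$,
\[
\Cost_p(I_n)\le(1+2n\eta^p)\inf_{\SL}\Cost_p,\qquad
\Cost_\kappa(I_n)\le\min_{\OG}\Cost_\kappa+6\pi\eta .
\]
\end{prop}

\begin{proof}
By \eqref{eq:mom}, the arithmetic--geometric mean inequality and Hadamard's inequality, $\Cost_p(B)\ge E|A|^p$ on $\SL$. By Proposition~\ref{prop:cov}, $\Cost_p(I_n)\le(1+2n\eta^p)E|A|^p$.

On $\OG$ we have $\Cost_\kappa(B)=3/n-E\|B^TX\|_4^4\ge3/n-3$. On the other hand, $E\|X\|_4^4\ge3(1-\pi\eta/2)_+^4\ge3-6\pi\eta$.
\end{proof}

\subsection{The LSDB among $\OG$}
The entropy cost behaves very differently.

\begin{thm}\label{thm:O}
Uniformly in $\eta\in(0,1]$ and $B\in\OG$,
\[
-O\bigl(n\log(n/\eta)\bigr)\le\Delta(B)\le\bigl(\Cat-\tfrac12+o(1)\bigr)n^2 .
\]
There is a $B\in\OG$, independent of $\eta$, with
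\[
\Delta(B)=\bigl(\log2-\tfrac12\bigr)n^2+O\bigl(n\log(n/\eta)\bigr).
\]
Thus, if $\log(1/\eta)=o(n)$, the values of $\Cost_H$ on $\OG$ spread over a range of order $n^2$, and the standard basis is within $o(n^2)$ of the largest.
\end{thm}

\begin{proof}
The lower bound follows from \eqref{eq:gain} and $L(B)\ge0$. Since $N(B)\le0$, \eqref{eq:gain} and \eqref{eq:LN} give $\Delta(B)\le(\Lambda(\theta)/\theta+o(1))n^2$ for each fixed $\theta>0$. Letting $\theta\downarrow0$ gives the upper bound.

For the example, let $g_0,\dots,g_d$ be the discrete Legendre (Gram) polynomials, orthonormal for the counting measure on $\{0,\dots,d\}$, with $\deg g_m=m$. The classical formulas in \cite[\S2.8]{Szego} give
\begin{equation}\label{eq:gram}
g_m(0)^2=g_m(d)^2=\frac{(2m+1)\,(d!)^2}{(d+m+1)!\,(d-m)!}.
\end{equation}
Put $Q_m(z)=n^{-1/2}\sum_{k=0}^dg_m(k)z^k$, which has degree $d$.

We check that all zeros of $Q_m$ lie on $\T$, by the usual argument for kernel polynomials \cite[\S11.4]{Szego}. A polynomial of degree at most $d$ is divisible by $(z-1)^m$ exactly when its coefficient sequence is orthogonal to all polynomials in $k$ of degree less than $m$. So $Q_m$ is divisible by $(z-1)^m$, and it is orthogonal to all multiples of $(z-1)^{m+1}$ of degree at most $d$. Let $\zeta\ne1$ be a zero of $Q_m$. Let $S$ be $Q_m/(z-\zeta)$, rescaled so that $\|S\|_2=1$, and put $b=\langle zS,S\rangle$. Then $b\ne1$ and
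\[
0=\langle(z-\zeta)S,(z-1)S\rangle=(1-b)+\zeta(1-\bar b).
\]
Hence $|\zeta|=1$.

Consequently the $Q_m$ are, up to unimodular factors, the polynomials of a real orthonormal basis $B$, and $M(Q_m)=|Q_m(0)|$. By \eqref{eq:gram} and Stirling's formula,
\begin{align*}
L(B)&=\frac{n^2}2\int_0^1\bigl[(1+x)\log(1+x)+(1-x)\log(1-x)\bigr]dx+O(n\log n)\\
&=\bigl(\log2-\tfrac12\bigr)n^2+O(n\log n).
\end{align*}
Now apply \eqref{eq:gain}.
\end{proof}

\subsection{The LSDB among $\SL$}
In the larger class we obtain sharp constants for every $\eta>0$. Define $\VP$ by
\[
(\VP^{-1})_{jl}=b\,\sin^d\frac{t_l-t_j}2,
\]
with $b>0$ chosen to make the determinant $\pm1$. Invertibility is shown below. The rows are sampled translates of de la Vall\'ee Poussin's kernel $\cos^d(t/2)$.

\begin{thm}\label{thm:SL}
Let $0<\eta\le1$.
\begin{itemize}
\item[(a)] For every $n\ge2$, the basis $\VP$ minimizes $\Cost_{\log}$ over $\SL$, and
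\[
\Cost_{\log}(I_n)-\Cost_{\log}(\VP)=\sum_{k=0}^d\log\binom dk .
\]
\item[(b)] Both $\sup_{\SL}\Delta$ and $\Delta(\VP)$ equal $n^2/2+O(n\log n)$. In particular, beyond an absolute value of $n$, there is no $\eta\in(0,1]$ for which the standard basis is the LSDB among $\SL$.
\item[(c)] Suppose $B_n\in\SL$ and $\Delta(B_n)\ge(1/2-o(1))n^2$. For each $\epsilon>0$ and all large $n$, at least $(1-\epsilon)n$ of the polynomials $P_j$ of $B_n$ have at least $(1-\epsilon)n$ zeros within distance $\epsilon$ of one point of $\T$, depending on $j$.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{eq:mahler}, the $j$th row of the matrix $\bigl(a_{jk}/\binom dk\bigr)$ has length at most $\sqrt n\,M(P_j)$. Hadamard's inequality and \eqref{eq:det} give
\[
L(B)\le n\log n+\sum_k\log\binom dk=\frac{n^2}2+O(n\log n).
\]
For $\VP$, the polynomial $P_j$ is a multiple of $(z-e^{it_j})^d$. The rows of the above matrix are then orthogonal and have length exactly $\sqrt n\,M(P_j)$. So $\VP$ is well defined, is a grid basis, and gives equality. Parts (a) and (b) follow from Lemma~\ref{lem:costs}.

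For (c), take $\tau$ as in \eqref{eq:perm}. By \eqref{eq:gain}, the nonnegative numbers
\[
\delta_j=\log\Bigl(\tbinom d{\tau(j)}M(P_j)/|a_{j\tau(j)}|\Bigr)
\]
have sum $o(n^2)$. After discarding at most $\epsilon n$ indices, we may assume that $\delta_j=o(n)$ uniformly and that $k=\tau(j)$ satisfies $\epsilon/4\le k/d\le1-\epsilon/4$.

Put $r=k/(d-k)$. The term $\binom dkr^k$ is the largest in the expansion of $(1+r)^d$. By Cauchy's estimate there is a $z$ with $|z|=r$ and
\[
e^{-o(n)}\le\frac{|P_j(z)|}{(1+r)^dM(P_j)}=\prod_{l=1}^d\frac{|z-\zeta_l|}{(1+r)\max(1,|\zeta_l|)} .
\]
Here $\zeta_l$ are the zeros of $P_j$, completed by zeros at $\infty$ if $\deg P_j<d$. Each factor is at most $1$, with equality only at $\zeta_l=-z/r$. By compactness, it is bounded by a constant less than $1$, depending only on $\epsilon$, when $|\zeta_l+z/r|\ge\epsilon$. So there are only $o(n)$ such zeros.
\end{proof}

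\begin{rem}
As $\eta\downarrow0$ with $n$ fixed, each zero of $P_j$ on the grid contributes $\frac1n\log\eta+O(1)$ to $H(Y_j)$, and zeros count \emph{with multiplicity}. A standard basis vector has $d$ simple zeros on the grid. Moving them all to one grid point destroys sparsity but keeps the whole divergent term. This is why the gap does not close as the jitter vanishes.
\end{rem}

\subsection{The Trade-off among $\SL$}
For $\rho\ge0$, define
\[
\Gamma(\rho)=\inf_{0<\theta\le1}\frac{\Lambda(\theta)+(1-\theta)\rho}{\theta},
\qquad\text{and put}\quad\rho_*=\log2-\tfrac12 .
\]

\begin{thm}\label{thm:tradeoff}
Fix $0<p\le1$ and $\rho>0$. Uniformly in $\eta\in(0,1]$,
\[
\lim_{n\to\infty}\frac1{n^2}\sup\bigl\{\Delta(B):B\in\SL,\ \Cost_p(B)\le e^{p\rho n}\bigr\}=\Gamma(\rho).
\]
The function $\Gamma$ is continuous. It increases strictly from $\Gamma(0)=\Cat-1/2$ to $\Gamma(\rho_*)=1/2$, and it equals $1/2$ for $\rho\ge\rho_*$.
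\end{thm}

\begin{proof}
We have $\Lambda(0)=0$ and $\Lambda''>0$ on $(0,1]$. So $\rho_\theta=\theta\Lambda'(\theta)-\Lambda(\theta)$ increases strictly from $0$ to $\rho_*$. The tangent to $\Lambda$ at $\theta$ is $x\mapsto x\Lambda'(\theta)-\rho_\theta$, and it lies below $\Lambda$. Therefore
\[
\Gamma(\rho_\theta)=\Lambda'(\theta)-\rho_\theta,\qquad0\le\theta\le1 .
\]
The right side has derivative $(1-\theta)\Lambda''(\theta)$. Also, $\Gamma$ is nondecreasing and at most $\Lambda(1)=1/2$. This proves the assertions about $\Gamma$.

If $\Cost_p(B)\le e^{p\rho n}$, then $N(B)\le\rho n+O_p(\log n)$ by Lemma~\ref{lem:costs}(c). From \eqref{eq:gain} and \eqref{eq:LN},
\[
\theta\Delta(B)\le\bigl(\Lambda(\theta)+(1-\theta)\rho\bigr)n^2+O_p(n\log n).
\]
So the upper limit is at most $\Gamma(\rho)$.

Conversely, fix $\theta\in(0,1)$ with $\rho_\theta<\rho$, and take the grid bases $B_n$ of Lemma~\ref{lem:bases}. The affine functions
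\[
x\longmapsto x\,\frac{L(B_n)}{n^2}-(1-x)\frac{N(B_n)}n
\]
are at most $\Lambda(x)+o(1)$ on $[0,1]$, and they tend to $\Lambda(\theta)$ at the interior point $\theta$. Comparing difference quotients on both sides of $\theta$ shows that they converge to the tangent at $\theta$. Evaluating at $x=0$ and $x=1$ gives
\[
N(B_n)/n\to\rho_\theta,\qquad L(B_n)/n^2\to\Gamma(\rho_\theta).
\]
The bases $B_n$ do not depend on $\eta$, and $\varepsilon(B_n)=0$. By Lemma~\ref{lem:costs}, they satisfy $\Cost_p(B_n)\le e^{p\rho n}$ for large $n$ and $\Delta(B_n)/n^2\to\Gamma(\rho_\theta)$, both uniformly in $\eta$. Finally let $\rho_\theta\uparrow\min(\rho,\rho_*)$.
\end{proof}

\begin{cor}\label{cor:dense}
Fix $0<p\le1$. If $B_n\in\SL$ and $\Cost_H(B_n)\le\inf_{\SL}\Cost_H+o(n^2)$, then
\[
\Cost_p(B_n)\ge(2/\sqrt e)^{(1-o(1))pn}.
\]
The base $2/\sqrt e$ cannot be increased. By comparison, $\Cost_p(I_n)\le n$.
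\end{cor}

\begin{proof}
By Theorem~\ref{thm:SL}(b), $\Delta(B_n)/n^2\to1/2$, whereas $\Gamma(\rho)<1/2$ for every $\rho<\rho_*$. This gives the lower bound. It is attained by $\VP$, since
\[
N(\VP)=d\log2-L(\VP)/n=\rho_*n+O(\log n).
\]
The last claim follows from $|X_j|\le|A|$.
\end{proof}

\section{Discussion}\label{sec:disc}
Saito used kurtosis in place of entropy, and he argued that sparsity is the better criterion for compression. Our results limit the substitution and support the preference. Take $\eta=e^{-\sqrt n}$, so that the realizations are extremely close to his. By Proposition~\ref{prop:stable}, the standard basis is asymptotically optimal in $\OG$ for both sparsity and kurtosis. By Theorem~\ref{thm:O}, it is asymptotically the worst for entropy.

In $\SL$, every nearly least dependent basis has an exponentially large sparsity cost. Rescaling its vectors within $\SL$ cannot repair this, because such a rescaling leaves $\Cost_H$ unchanged and Corollary~\ref{cor:dense} still applies. Note, however, that Theorem~\ref{thm:tradeoff} sees $\Cost_p$ only on the exponential scale, where it is determined by the norm of $B^{-1}$. It says nothing about finer differences in sparsity.

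For $n\ge3$ the law of $X$ is singular, as it is for Saito's process. The gain still has a meaning in terms of mutual information. Add independent white Gaussian noise of variance $\sigma^2$ to $X$. The mutual informations in the bases $I_n$ and $B$ are then finite, and their difference tends to $\Delta(B)$ as $\sigma\downarrow0$. Indeed, each marginal entropy converges: noise does not decrease it, and entropy is upper semicontinuous under weak convergence with convergent second moments. The order of limits matters here. Our theorems do not address a fixed noise level or quantization step.

Two problems remain. For $\log(1/\eta)=o(n)$, we have placed the best orthonormal gain only between about $0.193\,n^2$ and $0.416\,n^2$. The bases of Lemma~\ref{lem:bases} need not be orthonormal, so they do not settle the constant. We also do not know the LSDB among $\OG$ when $\eta$ is exponentially small in $n$ or smaller.

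\appendix
\section{Proof of Lemma~\ref{lem:coef}}\label{app}
Fix $0<\theta<1$. For a measure $\nu$ on $\T$, write $V^\nu(\zeta)=\int\log|\zeta-z|\,d\nu(z)$. We construct one measure that proves the inequality and a second that shows it is sharp.

\medskip\noindent\emph{Step 1: harmonic measures of an arc.}
Fix $y>0$. The map $\xi(z)=\frac{1-z}{1+z}\sinh y$ sends $\T$ to the extended imaginary axis. Let $\Sigma\subset\T$ be the arc $\xi^{-1}([-i,i])$, and let $\Omega$ be its complement in the Riemann sphere. The equation $\xi=(\chi^{-1}-\chi)/2$ defines a conformal map $\chi$ of $\Omega$ onto the unit disc. The Green function of $\Omega$ is
\[
g(z,z')=\log\left|\frac{1-\chi(z)\overline{\chi(z')}}{\chi(z)-\chi(z')}\right|,
\]
extended by zero on $\Sigma$. For $0<v\le\infty$, put
\[
z_v=\frac{\sinh y-\sinh v}{\sinh y+\sinh v},
\]
so that $z_y=0$ and $z_\infty=-1$. Since $\chi(z_v)=e^{-v}$ and $\chi(\infty)=-e^{-y}$,
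\[
K(v):=g(z_v,\infty)=\log\frac{\cosh\frac{y+v}2}{\cosh\frac{y-v}2},\qquad K(\infty)=y .
\]
For $\zeta\in\T\setminus\Sigma$ we have $\chi(\zeta)=ib$ with $-1<b<1$. Put $u=u(\zeta)=(1-b^2)/(1+b^2)$, and put $u=0$ on $\Sigma$. Then $0\le u\le1$ on $\T$, with $u=1$ only at $-1$. Substitution gives
\begin{equation}\label{eq:green}
g(\zeta,z_v)=\artanh(u\tanh v),\qquad\zeta\in\T .
\end{equation}

Let $\omega_v$ be the harmonic measure of $\Omega$ at $z_v$. Parametrize $\Sigma$ by $\xi=-i\sin\varphi$, $|\varphi|\le\pi/2$. Adding the values of the Poisson kernel at $\varphi$ and $\pi-\varphi$, we find
\[
d\omega_v=\tanh v\,\frac{\sinh^2v+1}{\sinh^2v+\sin^2\varphi}\,\frac{d\varphi}\pi,\qquad d\omega_\infty=\frac{d\varphi}\pi .
\]
Hence
\begin{equation}\label{eq:mono}
\omega_v/\tanh v\quad\text{is nonincreasing in }v\in(0,\infty].
\end{equation}
We also have the standard identity
\begin{equation}\label{eq:pot}
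V^{\omega_v}(\zeta)=\log|\zeta-z_v|+g(\zeta,z_v)-K(v),\qquad\zeta\in\mathbb C,
\end{equation}
where the singularity at $z_v$ is removable. To see it for $\zeta\notin\Sigma$, note that $z\mapsto\log|\zeta-z|+g(\zeta,z)-g(z,\infty)$ is harmonic in $\Omega$ with boundary values $\log|\zeta-z|$. For $\zeta\in\Sigma$, apply this to $t\zeta$ and let $t\downarrow1$, using monotone convergence. In particular, $V^{\omega_v}$ is continuous.

\medskip\noindent\emph{Step 2: the inequality.}
Put
\[
r=z_{\theta y}=e^{-2\gamma},\qquad c=K(\theta y)-\theta K(y),\qquad\nu=\omega_{\theta y}-\theta\omega_y .
\]
Then $0<r<1$. Since $\tanh\theta y>\theta\tanh y$, \eqref{eq:mono} shows that $\nu$ is a positive measure on $\Sigma$ of mass $1-\theta$. Consider
\[
F(\zeta)=\log|\zeta-r|-\theta\log^+|\zeta|-V^\nu(\zeta).
\]
By \eqref{eq:green} and \eqref{eq:pot}, on $\T$ we have
\[
F=c-\artanh(u\tanh\theta y)+\theta\artanh(u\tanh y).
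\]
The function $v\mapsto\artanh(u\tanh v)$ vanishes at $0$. It is concave for $v\ge0$, since its derivative is $u/(1+(1-u^2)\sinh^2v)$. Therefore
\begin{equation}\label{eq:F}
F\le c\ \text{ on }\T,\qquad F=c\ \text{ on }\Sigma\cup\{-1\}.
\end{equation}
Off $\T$, the function $F$ is subharmonic, including at $\infty$, where it vanishes. By the maximum principle, $F\le c$ everywhere, and $c\ge0$.

Let $P\ne0$ have degree at most $m$. Summing $F$ over its zeros gives
\[
\log|P(r)|\le mc+\theta\log M(P)+\int\log|P|\,d\nu .
\]
The integral is at most $(1-\theta)\log\|P\|_\infty$. Apply this to all rotations $P(e^{it}z)$ and use Cauchy's estimate on $|z|=r$. With $s=1-2k/m$, we obtain
\begin{equation}\label{eq:cauchy}
\frac1m\log\frac{|a_k|}{M(P)^\theta\|P\|_\infty^{1-\theta}}\le c+(1-s)\gamma .
\end{equation}
Now regard $c$ and $\gamma$ as functions of $y$, and define
\[
\lambda(s)=\inf_{y>0}\bigl[c(y)+(1-s)\gamma(y)\bigr],\qquad0\le s\le1 .
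\]
Then \eqref{eq:cauchy} is part (a) for $k\le m/2$. For $k>m/2$, apply it to $z^mP(1/z)$.

\medskip\noindent\emph{Step 3: the function $\lambda$.}
Explicitly,
\[
\gamma(y)=\artanh\frac{\sinh\theta y}{\sinh y},\qquad
c(y)=\log\frac{\cosh\frac{(1+\theta)y}2}{\cosh\frac{(1-\theta)y}2}-\theta\log\cosh y .
\]
The pair $(c,\gamma)$ tends to $(0,\artanh\theta)$ as $y\downarrow0$, and to $(\theta\log2,0)$ as $y\to\infty$. So $\lambda$ is Lipschitz and nonincreasing, with $\lambda(1)=0$ and $\lambda(0)\le\theta\log2$. Put
\[
s_y=\frac{\cosh\theta y}{\cosh y},\qquad h(y)=\sinh\theta y\cosh y-\theta\cosh\theta y\sinh y>0 .
\]
The number $s_y$ decreases strictly from $1$ to $0$. Differentiation gives
\[
\gamma'=-\frac{h}{(1-s_y^2)\cosh^2y},\qquad c'=\frac{h}{(1+s_y)\cosh^2y}=-(1-s_y)\gamma' .
\]
Thus $c+(1-s)\gamma$ has derivative $(s_y-s)\gamma'$ in $y$. For $0<s<1$, its infimum is attained only where $s_y=s$. For $s=0,1$, the infimum is not attained. Since $\gamma>0$, it follows that for each $y$ and $-1\le s\le1$,
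\begin{equation}\label{eq:strict}
\lambda(|s|)\le c(y)+(1-s)\gamma(y),\quad\text{with equality exactly when }s=s_y .
\end{equation}
Differentiating the equality case gives $\lambda'(s_y)=-\gamma(y)$. Integration by parts and Fubini's theorem now yield
\[
\int_0^1\lambda(s)\,ds=-\int_0^1s\lambda'(s)\,ds=-\int_0^\infty\frac{1-s_y^2}2\,\gamma'(y)\,dy=\int_0^\infty\frac{h(y)}{2\cosh^2y}\,dy .
\]
This equals $\Lambda(\theta)$, because
\[
\frac{d}{dy}\,\frac{\sinh\theta y\,\sinh y}{\cosh^2y}=\frac{2\sinh\theta y}{\cosh^3y}-\frac{h(y)}{\cosh^2y},
\]
and the function being differentiated vanishes at $0$ and at $\infty$.

\medskip\noindent\emph{Step 4: the extremal zero distribution.}
Fix $y$ again, and put
\[
x=\tanh y,\qquad\Phi=xy-\log\cosh y,\qquad\mu=\omega_y-x\omega_\infty+x\delta_{-1}.
\]
By \eqref{eq:mono}, $\mu$ is a probability measure on $\Sigma\cup\{-1\}$. By \eqref{eq:green} and \eqref{eq:pot}, on $\T\setminus\{-1\}$ we have
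\[
V^\mu=\Phi+\artanh(xu)-x\artanh u .
\]
Convexity of $\artanh$ on $[0,1)$ gives $V^\mu\le\Phi$ there, with equality on $\Sigma$. Also $V^\mu(-1)=-\infty$. By the maximum principle, $V^\mu\le\Phi$ in the closed unit disc. Integrating the equality in \eqref{eq:F} against $\mu$ gives
\begin{equation}\label{eq:Vr}
V^\mu(r)=c+\int V^\nu\,d\mu=c+\int V^\mu\,d\nu=c+(1-\theta)\Phi .
\end{equation}

\medskip\noindent\emph{Step 5: grid polynomials.}
Suppose $k/d\to\alpha=(1-s_y)/2$. Fix $0<\epsilon<1$, and put $l=\lfloor\epsilon d\rfloor$ and $m=d-l$. Choose monic polynomials $Q(z)=\sum_{j=0}^mq_jz^j$ whose zeros are $n$th roots of unity and whose normalized zero counting measures converge weakly to $\mu$. For example, round $m$ equally spaced quantiles of $\mu$ to the grid.

Then $M(Q)=1$, and $\frac1m\log|Q|\to V^\mu$ uniformly on compact subsets of the open unit disc. For every $0<t<1$, the maximum principle applied to $z^{-m}Q(z)$ gives $\|Q\|_\infty\le t^{-m}\max_{|z|=t}|Q|$. Hence $\log\|Q\|_\infty\le m(\Phi+o(1))$.

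Choose $j$ with $|q_j|r^j\ge|Q(r)|/(m+1)$, and put $s=1-2j/m$. By part (a) and \eqref{eq:Vr},
\[
\lambda(|s|)\ge\frac1m\log\frac{|q_j|}{\|Q\|_\infty^{1-\theta}}\ge c+(1-s)\gamma-o(1).
\]
By \eqref{eq:strict} and compactness, $s\to s_y$, and the middle expression tends to $\lambda(s_y)$. In particular $k-j=\alpha l+o(n)$, so $0\le k-j\le l$ for large $n$.

It remains to move the large coefficient from position $j$ to position $k$. Let $P(z)=(z-\zeta)^lQ(z)$, where $\zeta$ is a uniform $n$th root of unity. This is a grid polynomial with $M(P)=1$ and $\|P\|_\infty\le2^l\|Q\|_\infty$. Since $l<n$, its $k$th coefficient satisfies
\[
E|a_k|^2=\sum_{i=0}^l\binom li^2|q_{k-i}|^2\ge|q_j|^2,
\]
where coefficients with indices out of range are zero. So $|a_k|\ge|q_j|$ for some $\zeta$, and
\[
\liminf_{n\to\infty}\beta_n(k)/d\ge(1-\epsilon)\lambda(s_y)-\epsilon\log2 .
\]
Letting $\epsilon\downarrow0$ and using part (a), we get $\beta_n(k)/d\to\lambda(s_y)$. Grid polynomials satisfy $|a_k|=|a_{d-k}|$, so the same holds when $k/d\to1-\alpha$. As $s_y$ ranges over $(0,1)$, this proves the first assertion of (b).

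Finally, the polynomial $(z-1)^d$ shows that $\beta_n(k)\ge-d\log2$ for all $k$. Fatou's lemma, applied to $\alpha\mapsto\beta_n(\lfloor\alpha n\rfloor)/d$ on $(0,1)$, gives
\[
\liminf_{n\to\infty}\frac1{nd}\sum_{k=0}^d\beta_n(k)\ge\int_0^1\lambda(|1-2\alpha|)\,d\alpha=\Lambda(\theta).
\]
This proves the second assertion.\qed

\end{document}
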